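# Maximally Symmetric Phylogenetic Networks: Limits on Metropolis-Hastings Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Iersel, Janssen, Jones, Murakami and Reichling recently showed that a Metropolis-Hastings sampler undersamples a leaf-labelled phylogenetic network $N$ by the factor $|\mathrm{Aut}(N)|$, unless it corrects for symmetries. We determine how large this factor can be, and what correcting for it costs in the worst case.

For binary networks with $n\ge2$ leaves and $k$ reticulations, the maximum of $|\mathrm{Aut}(N)|$ is exactly $2^{k-\gamma(k)}$, where $\gamma(k)$ is the least integer $x\ge 0$ such that $2^k$ divides $(4x)!$. This is $2^{3k/4-O(\log k)}$. For tree-based networks, the maximum is exactly $2^{\lfloor k/2\rfloor}$.

Maximally symmetric networks can also trap the sampler. For fixed $n$ and $k=2^h-1$, consider any Markov chain that accepts or rejects uniformly random rSPR proposals and has the uniform stationary distribution. Whatever its acceptance rule, it needs $\Omega(k^2/\log^3k)$ steps to mix. For these parameters, the smallest acceptance rate of the symmetry-corrected uniform sampler is $\Theta(\log^3k/k^2)$.

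## 1 Introduction

Phylogenetic networks describe evolutionary histories in which lineages can merge as well as split. Bayesian methods explore the space of these networks with a Markov chain that repeatedly proposes a small rearrangement, and then accepts or rejects it [11, 13].

### 1.1 Sampling and Symmetry

A program that proposes rearrangements can tell all nodes of a network apart, although only the leaves carry labels. Van Iersel et al. [7] showed that this biases the sample: a chain that is uniform on fully labelled networks gives a leaf-labelled network $N$ a probability proportional to $1/|\mathrm{Aut}(N)|$. They remove the bias by including the ratio $|\mathrm{Aut}(N')|/|\mathrm{Aut}(N)|$ in the acceptance probability of a move from $N$ to $N'$. They also prove that orchard networks need no correction, and ask for results on mixing times.

In the example of [7], the bias is a factor of two. This leaves two questions about the worst case. How large can the bias be? And can a better acceptance rule avoid the rejections that the correction causes at very symmetric networks?

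### 1.2 Symmetries of Networks

Tree-child networks have no non-trivial automorphisms [10], and the same holds for orchard networks [7, Theorem 4]. For general binary networks, Batle [1] proves that $\mathrm{Aut}(N)$ is a 2-group, classifies the symmetric networks with few reticulations, and estimates their proportion when the number $k$ of reticulations is small relative to the number of leaves. The bound $|\mathrm{Aut}(N)|\le2^k$ is elementary, and we know of no earlier bound with a smaller exponential rate. Klawitter [4] counts the neighbours of a tree-child network under SNPR moves, and points out that symmetries obstruct such counts for wider classes.

The closest extremal result concerns cubic graphs. Improving a bound of Wormald [12], van Opstall and Veliche [8] found the largest number of automorphisms of a connected simple cubic graph of cycle rank $k$. It is $2^{k-O(\log k)}$, and is attained by hanging small gadgets from binary trees whose sizes follow the binary expansion of $k$. Our construction borrows this idea. However, a network cannot contain such dead ends, because every node lies on a path from the root to a labelled leaf. This changes the exponential rate, and we need a different proof of the upper bound.

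### 1.3 Our Contribution

We determine the maximum of $|\mathrm{Aut}(N)|$ for all $n\ge2$ and $k\ge0$, both for all binary networks (Theorem 1) and for tree-based networks (Theorem 2). These are the exact worst-case factors by which an uncorrected sampler underweights a network. We also extend the orchard theorem of [7]: a network that becomes orchard after attaching $d$ leaves has at most $2^d$ automorphisms, and this is sharp (Theorem 3).

We then consider uniform sampling with rSPR proposals, for fixed $n$ and $k=2^h-1$. We show that one of the maximally symmetric networks has only $O(\log^3k)$ neighbours, and that no acceptance rule with the correct stationary distribution leaves it with probability above $O(\log^3k/k^2)$ per step (Theorem 4). This gives the lower bound on the mixing time. Finally, no network has an acceptance rate of smaller order under the correction of [7] (Theorem 5).

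## 2 Preliminaries

In this section, we define the networks, moves and Markov chains that we use. Logarithms have base two.

### 2.1 Phylogenetic Networks

Our induction passes through graphs with parallel edges, so we allow these at first.

**Definition 1.** A *multinetwork* is a finite directed acyclic multigraph with

- one *root*, of indegree 0 and outdegree 1;
- $n\ge 1$ *leaves*, of indegree 1 and outdegree 0, labelled $1,\dots,n$;

in which every other node is a *tree node* (indegree 1, outdegree 2) or a *reticulation* (indegree 2, outdegree 1). Two edges with the same tail and the same head form a *parallel pair*. A *network* is a multinetwork without parallel pairs.

We write $\mathcal N(n,k)$ for the set of networks with $n$ leaves and $k$ reticulations, up to label-preserving isomorphism. Each has $n+k-1$ tree nodes and $m=2n+3k-1$ edges. A network is *tree-based* if it has a spanning tree, directed away from the root, whose leaves are exactly the leaves of the network [2].

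An *automorphism* permutes the nodes and the edges, preserves tails and heads, and fixes every leaf. In particular, exchanging the edges of a parallel pair is a non-trivial automorphism. The *depth* of a node is the length of a longest path to it from the root. Depth is preserved by automorphisms and increases strictly along edges.

**Observation 1.** *If a multinetwork has $k$ reticulations, then the order of its automorphism group divides $2^k$.*

*Proof.* List the nodes so that each comes after its children. Let $G_i$ be the group of automorphisms that fix the in-edges of the first $i$ nodes. The $i$th node is a leaf or the tail of one of the earlier in-edges, so $G_{i-1}$ fixes it. Hence $[G_{i-1}:G_i]\le2$, and the index is 1 unless this node is a reticulation. The last group in the chain is trivial. ∎

### 2.2 Rearrangement Moves

We use the rSPR moves of [3], in the form given in [7].

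**Definition 2.** Let $e=(v,w)$ be an edge whose tail $v$ is a tree node, with other edges $(p,v)$ and $(v,c)$. Let $f$ be an edge not incident with $v$. The *tail move* with *moving edge* $e$, *moving node* $v$ and *target* $f$ has two steps.

1. *Prune* $e$: replace $(p,v)$ and $(v,c)$ by the *healed edge* $(p,c)$, leaving $e$ dangling.
2. Subdivide $f$ with $v$.

A *head move* is defined in the same way with all directions reversed, so its moving node is a reticulation. An *rSPR move* is a tail move or a head move. It is *valid* if its result is a network.

The reverse $\mu^{-1}$ of a valid move $\mu$ has the same moving edge and moving node, and has the healed edge as its target.

### 2.3 Samplers

As in [7], a *proposal* consists of a moving edge, one of its ends, and a target, chosen uniformly from the $2m^2$ possibilities. Proposals that are not valid moves are rejected. Let $Q(N,N')$ be the probability that the proposal at $N$ is a valid move whose result is isomorphic to $N'$.

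**Definition 3.** A *uniform sampler* is a Markov chain on $\mathcal N(n,k)$ for which the uniform distribution is stationary, and whose transition probabilities satisfy $P(N,N')\le Q(N,N')$ for all $N\ne N'$.

This allows any acceptance rule that depends on the current network and the proposal, and it does not require reversibility. The *corrected sampler* of [7, Theorem 3] is the uniform sampler that accepts a valid move from $N$ to $N'$ with probability
$$\min\left(1,\frac{|\mathrm{Aut}(N')|}{|\mathrm{Aut}(N)|}\right).$$
Its *acceptance rate* $\alpha(N)$ is the probability that the proposal at $N$ is valid and accepted.

The *mixing time* of a uniform sampler is the least number of steps after which, from every starting network, it is within total variation distance $1/4$ of the uniform distribution [9].

## 3 Counting Symmetries

In this section, we first construct networks with many automorphisms. We then introduce a folding operation, and use it to show that the constructions are optimal.

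Let $s(x)$ be the number of ones in the binary expansion of an integer $x\ge0$, and put
$$F(x)=4x-s(x),\qquad \gamma(k)=\min\{x\ge0: F(x)\ge k\}.$$
By Legendre's formula, $F(x)$ is the exponent of 2 in $(4x)!$, so this agrees with the definition of $\gamma$ in the abstract. Since $s(x+y)\le s(x)+s(y)$, the function $F$ is increasing and satisfies $F(x+y)\ge F(x)+F(y)$. Moreover, $k/4\le\gamma(k)\le k/4+O(\log k)$.

### 3.1 Blocks and Chains

A block has one entering edge and one leaving edge, so it can be inserted into any edge of a network.

**Definition 4.** The *block* $B_2$ has tree nodes $t,a,b$ and reticulations $r,r',u$. Its edges are $(t,a)$, $(t,b)$, the four edges from $\{a,b\}$ to $\{r,r'\}$, and $(r,u)$, $(r',u)$. It is entered at $t$ and left at $u$.

The block $B_{h+1}$ consists of two copies of $B_h$, a new tree node whose out-edges enter the two copies, and a new reticulation whose in-edges leave the two copies.

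The block $B_2$, which also appears in [1], has the automorphisms $(a\,b)$ and $(r\,r')$. In $B_{h+1}$, automorphisms can be applied to the two copies independently, and the copies can be exchanged. Call $x=2^{h-2}$ the *weight* of $B_h$. By induction, a block of weight $x$ has $4x-1$ reticulations and at least $2^{3x-1}$ automorphisms.

**Definition 5.** Take a tree on $n\ge2$ leaves, and a tree node $t$ whose children are two leaves $y,y'$. Let $C_0$ be this tree. For $d\ge1$, the *chain* $C_d$ is obtained by deleting $(t,y)$ and $(t,y')$ and adding

- for $1\le i\le d$, nodes $a_i,b_i,r_i,r_i'$ and the four edges from $\{a_i,b_i\}$ to $\{r_i,r_i'\}$;
- for $1\le i<d$, the edges $(r_i,a_{i+1})$ and $(r_i',b_{i+1})$;
- the edges $(t,a_1)$, $(t,b_1)$, $(r_d,y)$ and $(r'_d,y')$.

The network $C_d^+$ is obtained from $C_d$ by subdividing the edges entering $y$ and $y'$, and joining the two new nodes by an edge.

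These networks have $2d$ and $2d+1$ reticulations. Both are tree-based: omit all edges $(a_i,r_i')$ and $(b_i,r_i)$, and the extra edge of $C_d^+$. Both have at least $2^d$ automorphisms, generated by $(a_1\,b_1)$ and the permutations $(r_i\,r_i')(a_{i+1}\,b_{i+1})$.

### 3.2 Folding a Network

Let $N$ be a multinetwork with $k$ reticulations, and let $G$ be a non-trivial subgroup of $\mathrm{Aut}(N)$. By Observation 1, $G$ is a 2-group, so its centre contains an element $z$ of order two.

Partition the edges moved by $z$ into connected *components*, where two edges are adjacent if they share a node. As $z$ is central, $G$ permutes the components. Choose one orbit of components, and call the edges in these components *active*. The number $M$ of chosen components is a power of two.

A node incident with an active edge is of one of three types (compare [1, Lemma 3.1]).

- An *inner node* is moved by $z$. All three of its edges are active.
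- A *fork* is a tree node fixed by $z$. Its out-edges are exchanged by $z$, and its in-edge is inactive.
- A *join* is a reticulation fixed by $z$. Its in-edges are exchanged by $z$, and its out-edge is inactive.

Following active edges upwards leads to a fork, and following them downwards leads to a join. In particular, each chosen component contains a node fixed by $z$, so $z$ maps it to itself. The chosen components all have the same numbers of nodes of each type: say $f\ge1$ forks, $r\ge1$ joins, $2p$ inner tree nodes and $2q$ inner reticulations. Counting the edges of one component by tails and by heads gives $2f+4p+2q=2r+2p+4q$. Hence we may define
$$j=f+p=r+q.$$

Let $\widetilde N$ be obtained by identifying each active edge and each inner node with its image under $z$. This graph is acyclic, because $z$ preserves depth. Inner nodes keep their degrees, while forks and joins now have indegree and outdegree one. Suppressing the forks and joins gives a multinetwork $N'$, the *fold* of $N$. The group $G$ acts on $\widetilde N$ and on $N'$. Let $G'$ be its image in $\mathrm{Aut}(N')$.

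Each edge of $N'$ comes from a directed path in $\widetilde N$, its *route*, whose interior nodes are forks and joins. An edge of $N'$ is *old* if its route is a single inactive edge. Old edges are edges of $N$, and $G'$ maps old edges to old edges.

**Lemma 1.** *The fold has $k'=k-Mj$ reticulations, and $|G|\le2^M|G'|$. If $j=1$, then each chosen component is a parallel pair. If $j\ge2$, then no active edge runs from a fork to a join.*

*Proof.* Each chosen component loses its $r$ joins and $q$ of its inner reticulations, which gives the value of $k'$.

Suppose that $\varphi\in G$ acts trivially on $N'$. Then it fixes every edge of $\widetilde N$. So it fixes the inactive edges of $N$, and maps each active edge $e$ to $e$ or $z(e)$. If two active edges share a node, then $\varphi$ fixes both or neither. Indeed, an edge at an inner node is fixed precisely when that node is fixed, and the active edges at a fork or join are of the form $e,z(e)$. Hence $\varphi$ is determined by one binary choice per chosen component, and $|G|\le2^M|G'|$.

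If $j=1$, then $f=r=1$ and $p=q=0$, so each chosen component is a parallel pair. If an active edge $e$ runs from a fork to a join, then $\{e,z(e)\}$ is a whole component, so $j=1$. ∎

### 3.3 The Maximum for All Networks

Folding can create parallel pairs, and a parallel pair can supply a factor of two at the price of only one reticulation. We therefore keep track of these pairs.

Call a parallel pair *twisted* if an element of $G$ exchanges its edges. Define
$$\delta(N,G)=k-\log|G|,\qquad \Phi(N,G)=\sum_{O}\bigl(2|O|-1\bigr),$$
where $O$ ranges over the $G$-orbits of twisted pairs. By Observation 1, $\delta(N,G)$ is a non-negative integer.

**Lemma 2.** *For every multinetwork $N$ with $k$ reticulations and every subgroup $G$ of $\mathrm{Aut}(N)$,*
$$k\le F(\delta(N,G))+\Phi(N,G).$$

*Proof.* We use induction on $k$. If $G$ is trivial, then the claim follows from $F(k)\ge k$. This includes the case $k=0$.

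Otherwise, fold $N$. Write $\delta,\Phi$ for the values at $(N,G)$, and $\delta',\Phi'$ for those at $(N',G')$. Lemma 1 and the induction hypothesis give
$$\delta\ge\delta'+M(j-1),\qquad k\le F(\delta')+\Phi'+Mj. \tag{1}$$
A twisted pair of $N'$ that consists of old edges is a twisted pair of $N$ with inactive edges, and its orbit is the same in both multinetworks. Call the other twisted pairs of $N'$ *new*.

*Case 1: $j=1$.* The chosen components form an orbit of $M$ twisted pairs of $N$ with active edges. Hence the pairs of old edges contribute at most $\Phi-(2M-1)$ to $\Phi'$.

One route of a new pair contains a folded component. The other route does too, because the pair is twisted. So there are at most $M/2$ new pairs. They form at most one orbit, since $G$ is transitive on the chosen components. Hence they contribute at most $M-1$ to $\Phi'$.

It follows that $\Phi'\le\Phi-M$, and (1) gives $k\le F(\delta)+\Phi$.

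*Case 2: $j\ge2$.* We first show that there are at most $M(j-1)$ new pairs. At most $Mp$ of them have an inner node as their tail.

Consider a new pair whose tail is not an inner node, and let $y$ be its head. Both routes start with an inactive edge. At least one of them continues through a fork and along an active edge. By Lemma 1, this edge ends at an inner node, which must be $y$. So both in-edges of $y$ in $\widetilde N$ are active, and the other route has the same form. The pair therefore uses two forks of the component of $y$. Different pairs use different forks, so there are at most $M\lfloor f/2\rfloor\le M(f-1)$ pairs of this kind.

In total, there are at most $M(p+f-1)=M(j-1)$ new pairs. Whether or not any exist, they contribute at most $2M(j-1)-1$ to $\Phi'$. By (1),
$$k\le F(\delta')+\Phi+Mj+2M(j-1)-1.$$
Because $M$ is a power of two, $s(M(j-1))=s(j-1)\le j-1$. Consequently,
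$$F(M(j-1))-\bigl(Mj+2M(j-1)-1\bigr)=M(j-2)+1-s(j-1)\ge0.$$
We conclude that $k\le F(\delta')+F(M(j-1))+\Phi\le F(\delta)+\Phi$. ∎

**Theorem 1.** *For all $n\ge2$ and $k\ge0$,*
$$\max_{N\in\mathcal N(n,k)}|\mathrm{Aut}(N)|=2^{k-\gamma(k)}.$$
*The upper bound also holds for $n=1$.*

*Proof.* A network has no parallel pairs. So Lemma 2, applied with $G=\mathrm{Aut}(N)$, gives $F(\delta)\ge k$. This means that $\delta\ge\gamma(k)$, which is the upper bound.

For the lower bound, put $x=\gamma(k)$, and first suppose that $k\ge3x$. Then $b=4x-k$ satisfies $s(x)\le b\le x$. By repeatedly halving terms of its binary expansion, we can write $x$ as a sum of exactly $b$ powers of two. Insert blocks with these weights, one below the other, into the root edge of a tree on $n$ leaves. The result has $4x-b=k$ reticulations and at least $2^{3x-b}=2^{k-x}$ automorphisms.

Now suppose that $k<3x$. By minimality of $x$, we have $F(x-1)<k<3x$. This forces $s(x-1)\ge x-2$, so $x\le4$ and $k\in\{1,2,4,5,8,11\}$.

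For $k=1,4,8,11$, start from $C_0^+$. Insert into its root edge no block, $B_2$, $B_3$, or both $B_2$ and $B_3$, respectively. This gives at least $1,4,32,128$ automorphisms. For $k=2,5$, take $C_1$ without or with a copy of $B_2$ in its root edge. This gives at least $2$ and $8$ automorphisms. In each case, the number equals $2^{k-\gamma(k)}$. ∎

The first values are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| maximum | 1 | 1 | 2 | 4 | 4 | 8 | 16 | 32 | 32 | 64 | 128 | 128 | 256 |

### 3.4 Tree-Based Networks

In a tree-based network, no reticulation has two reticulations as its parents. Otherwise, one of these parents would be a leaf of the spanning tree. This property alone lowers the exponent from $3k/4$ to $k/2$.

Call a reticulation of a multinetwork *bad* if an element of $G$ exchanges its in-edges, and these edges either are parallel or both have a reticulation as their tail. Let $\beta(N,G)$ be the number of bad reticulations.

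**Lemma 3.** *For every multinetwork $N$ with $k$ reticulations and every subgroup $G$ of $\mathrm{Aut}(N)$, we have $2\log|G|\le k+\beta(N,G)$.*

*Proof.* We use induction on $k$. The claim is clear if $G$ is trivial. Otherwise, fold $N$, and write $\beta,\beta'$ for the values before and after folding. Lemma 1 and the induction hypothesis give
$$2\log|G|\le 2M+k-Mj+\beta'.$$
As $j=q+r$, it suffices to show that
$$\beta'\le\beta+Mq+M(r-2). \tag{2}$$

At most $Mq$ bad reticulations of $N'$ are inner nodes. Let $y$ be any other bad reticulation of $N'$. An element of $G$ exchanges its in-edges, so either both are old or neither is. If both are old, then $y$ is bad in $N$. If neither is, then both routes end with an inactive edge leaving a join. Joins are reticulations of $N$, so again $y$ is bad in $N$. Thus $\beta'\le\beta+Mq$, which proves (2) for $r\ge2$.

Suppose that $r=1$. We claim that the join of each chosen component is bad in $N$. Its in-edges are exchanged by $z$, and they are parallel if the component has no inner nodes. Otherwise, let $x$ be a deepest inner node of the component. All out-edges of $x$ enter the join, so the parents of the join are $x$ and $z(x)\ne x$. Hence $x$ has only one out-edge, and both parents are reticulations. This proves the claim.

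These $M$ joins are counted by $\beta$, but they are not nodes of $N'$. So $\beta'\le\beta-M+Mq$, which is (2) for $r=1$. ∎

**Theorem 2.** *For all $n\ge2$ and $k\ge0$, the maximum of $|\mathrm{Aut}(N)|$ over the tree-based networks in $\mathcal N(n,k)$ is $2^{\lfloor k/2\rfloor}$.*

*Proof.* A tree-based network has no bad reticulations, so Lemma 3 gives the upper bound. It is attained by $C_{k/2}$ for even $k$, and by $C^+_{(k-1)/2}$ for odd $k$. ∎

### 3.5 Networks That Are Nearly Orchard

To *attach a leaf*, subdivide an edge and give the new node a new leaf as a child. The number of leaves that must be attached to make a network orchard is a proximity measure studied in [6]. We use the following characterization from [5]. A network is orchard if and only if its nodes admit a real labelling $\tau$ such that

1. $\tau(u)\le\tau(v)$ for each edge $(u,v)$, with equality only if $v$ is a reticulation;
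2. each node that is not a leaf has a child with a strictly larger label;
3. each reticulation has exactly one parent with the same label, its *horizontal parent*.

**Theorem 3.** *If attaching $d$ leaves to a network $N$ gives an orchard network, then $|\mathrm{Aut}(N)|\le2^d$. For every $d\ge0$, equality is attained by $C_d$.*

*Proof.* Take a labelling $\tau$ of the orchard network. By condition 2, distinct reticulations have distinct horizontal parents. So at most $d$ reticulations have a horizontal parent that is not a node of $N$. Call these reticulations *special*.

List the nodes of $N$ by non-increasing label, and define the groups $G_i$ as in Observation 1. By conditions 1 and 2, each non-leaf node of $N$ has an out-edge in $N$ whose head has a strictly larger label. Hence, if $x$ is the $i$th node, then $G_{i-1}$ fixes every node of $N$ with label at least $\tau(x)$. This includes $x$ itself. If $x$ is a reticulation that is not special, it also includes the horizontal parent of $x$. So $G_i=G_{i-1}$ unless $x$ is special, in which case the index is at most two. This proves the bound.

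For equality, attach a leaf to each edge $(a_i,r_i)$ of $C_d$, and call the subdividing node $w_i$. Set
$$\tau(a_i)=3i,\qquad \tau(b_i)=\tau(r_i')=3i+1,\qquad \tau(w_i)=\tau(r_i)=3i+2.$$
Give the leaves the label $3d+3$, and give the remaining nodes labels below 3 that increase strictly along edges. Conditions 1–3 hold, so the resulting network is orchard. ∎

## 4 Symmetries and Acceptance Rates

We now turn to sampling. We first express acceptance rates in terms of orbits of moves. We then show that blocks trap every uniform sampler, and that no network has an acceptance rate of smaller order.

### 4.1 Orbits of Moves

The group $\mathrm{Aut}(N)$ acts on the valid moves at $N$. Let $\omega(N)$ be the number of orbits. Moves in one orbit have isomorphic results, so $N$ has at most $\omega(N)$ neighbours.

For a valid move $\mu$ from $N$ to $N'$, let $o(\mu)$ be the size of its orbit under $\mathrm{Aut}(N)$. Likewise, $o(\mu^{-1})$ is the size of the orbit of its reverse under $\mathrm{Aut}(N')$. The next lemma is an orbit-counting form of the correction in [7].

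**Lemma 4.** *Let $N\in\mathcal N(n,k)$, and let $\mu$ range over one representative of each orbit of valid moves at $N$. Then*
$$\alpha(N)=\frac1{2m^2}\sum_\mu\min\bigl(o(\mu),o(\mu^{-1})\bigr),\qquad \sum_{N'\in\mathcal N(n,k)}Q(N',N)=\frac1{2m^2}\sum_\mu o(\mu^{-1}).$$

*Proof.* Let $\mu$ turn $N$ into $N'$. An automorphism of $N$ that fixes $\mu$ fixes the ends of every edge in which $N$ and $N'$ differ. It is therefore an automorphism of $N'$ that fixes $\mu^{-1}$. The converse holds for the same reason, so the two stabilizers are equal. By the orbit-stabilizer theorem,
$$\frac{|\mathrm{Aut}(N')|}{|\mathrm{Aut}(N)|}=\frac{o(\mu^{-1})}{o(\mu)}.$$
This gives the first formula.

Orbits of valid moves correspond to isomorphism classes of networks with a marked valid move, and reversal is an involution on these classes. So reversal matches the orbits of moves at $N$ with the orbits of moves, at all $N'\in\mathcal N(n,k)$, whose result is isomorphic to $N$. This gives the second formula. ∎

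### 4.2 A Network That Traps Every Uniform Sampler

For $h\ge2$, let $N_{1,h}$ consist of the block $B_h$ between the root and leaf 1. For $n\ge2$, let $N_{n,h}$ be obtained from $N_{1,h}$ by subdividing the root edge with a node $t_0$, and hanging a tree on the leaves $2,\dots,n$ from $t_0$. This network has $k=2^h-1$ reticulations and attains the bound of Theorem 1.

**Lemma 5.** *We have $\omega(N_{n,h})=O(n^2+h^3)$.*

*Proof.* Include the entering and leaving edges in $B_h$. Let $\ell_h$ be the number of orbits of edges of $B_h$, and let $\lambda_h$ be the number of orbits of ordered pairs of edges.

The block $B_{h+1}$ consists of two copies of $B_h$ and two further edges, so $\ell_{h+1}\le\ell_h+2$. The edges of a pair lie in the same copy, or lie in different copies, or include one of the two further edges. Hence
$$\lambda_{h+1}\le\lambda_h+\ell_h^2+4\ell_h+4.$$
It follows that $\ell_h=O(h)$ and $\lambda_h=O(h^3)$. There are $O(n)$ edges outside the block, so the proposals form $O(n^2+nh+h^3)=O(n^2+h^3)$ orbits. ∎

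By Lemma 4, it remains to bound $o(\mu^{-1})$. In other words, we must show that a move cannot create new symmetries that hide where it took place. We reduce this to a statement about trees in which some leaves are unlabelled. Automorphisms of such trees must fix the root and the labelled leaves.

A non-root node of such a tree is *blank* if its subtree contains no labelled leaf. It is *perfect of height $a$* if it is blank and its subtree is a complete binary tree with $2^a$ leaves. Every node that is not blank is fixed by all automorphisms.

**Lemma 6.** *Let $T$ be a binary tree in which the only child of the root is either perfect, or is a node $t_0$ with one perfect child and one child whose subtree has only labelled leaves. Apply a valid tail move to $T$, with moving edge $(v,w)$ and healed edge $(p,c)$. Let $T'$ be the result, and let $T^-$ be the part containing the root after pruning. Then*

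*(a) every automorphism of $T^-$ fixes $(p,c)$;*

*(b) the orbit of $v$ under $\mathrm{Aut}(T')$ has at most four elements.*

*Proof.* First suppose that $v$ is not blank in $T$. Then $p$ is the root or $c$ is not blank, which gives (a). If $w$ is blank, then $v=t_0$ and all leaves of $T^-$ are labelled. So, whether or not $w$ is blank, $v$ is not blank in $T'$. This gives (b).

Now suppose that $v$ is blank in $T$, so $w$ and $c$ are perfect of the same height $a$. Each blank node of $T^-$ is perfect or is a proper ancestor of $c$. In the latter case, it has $2^b-2^a$ leaves below it, where $b=a+2$ for $p$ and $b\ge a+3$ for higher nodes. Therefore:

$(\ast)$ The only blank node of $T^-$ that can have exactly $3\cdot2^a$ leaves below it is $p$.

If $p$ is the root or $t_0$, then $p$ is fixed and $c$ is its only blank child. Otherwise, $p$ is fixed by $(\ast)$, and $c$ is its child with fewer leaves. This proves (a).

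For (b), note that every blank node of $T'$ that is not perfect lies on the path from the root to $v$, or on the path from the root to $c$. All other blank nodes have the same subtree as in $T$. Since automorphisms preserve depth, the orbit of any node that is not perfect has at most two elements.

Let $u$ be the parent of $v$ in $T'$. If $u$ or $v$ is not perfect, then (b) follows. Otherwise, $v$ has height $a+1$ and $u$ has height $a+2$. So $u$ is blank in $T^-$ and has $3\cdot2^a$ leaves below it there. By $(\ast)$, we have $u=p$. The target is then the edge from $p$ to its child with $2^a$ leaves, which is the healed edge. This is impossible, because the target is an edge of $T$. ∎

**Lemma 7.** *Every valid move $\mu$ at $N_{n,h}$ satisfies $o(\mu^{-1})\le8$.*

*Proof.* Let $\mu$ have moving edge $e$, moving node $v$, target $f$ and result $N'$.

First let $\mu$ be a tail move. Define the *top tree* of a network by following edges from the root, and ending each edge that enters a reticulation in its own unlabelled leaf. Automorphisms of a network act on its top tree. The top tree $T$ of $N_{n,h}$ contains all tree nodes and has the form required in Lemma 6.

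If the tail of $f$ is a reticulation, then $v$ is the only tree node of $N'$ whose parent is a reticulation. So $v$ is fixed by $\mathrm{Aut}(N')$. Otherwise, $f$ is an edge of $T$, and it is not below $e$ because the move is valid. The top tree of $N'$ is then the tree $T'$ of Lemma 6, so the orbit of $v$ has at most four elements. In both cases, the orbit of $e$ under $\mathrm{Aut}(N')$ has at most eight elements.

An automorphism of $N'$ that fixes $e$ induces an automorphism of the graph obtained by pruning $e$ from $N'$. The same graph is obtained by pruning $e$ from $N_{n,h}$, and its top tree is $T^-$. By Lemma 6(a), the automorphism fixes the healed edge, and hence fixes $\mu^{-1}$. Thus $o(\mu^{-1})\le8$.

For a head move, use the *bottom tree* instead. It has leaf 1 as its root, follows edges backwards through reticulations, and ends each edge whose tail is not a reticulation in its own unlabelled leaf. The bottom tree of $N_{n,h}$ contains all reticulations, and the child of its root is perfect.

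If the head of $f$ is a tree node or a leaf other than 1, then $v$ is the only reticulation of $N'$ with such a child, so it is fixed. Otherwise, $f$ is an edge of the bottom tree, and $\mu$ acts on that tree as a valid tail move. The rest of the argument is unchanged. ∎

**Theorem 4.** *Let $n\ge1$, $h\ge2$ and $k=2^h-1$. The network $N=N_{n,h}$ has $O(n^2+\log^3k)$ rSPR neighbours. Both its acceptance rate $\alpha(N)$ and the probability that any uniform sampler on $\mathcal N(n,k)$ leaves $N$ in one step are*
$$O\!\left(\frac{n^2+\log^3k}{(n+k)^2}\right).$$
*Every uniform sampler on $\mathcal N(n,k)$ has mixing time*
$$\Omega\!\left(\frac{(n+k)^2}{n^2+\log^3k}\right).$$
*All implied constants are absolute.*

*Proof.* The bound on the number of neighbours follows from Lemma 5. Put $\varepsilon=4\omega(N)/m^2$, which is of the required order by the same lemma. Lemmas 4 and 7 give
$$\alpha(N)\le\varepsilon,\qquad \sum_{N'}Q(N',N)\le\varepsilon.$$

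Let $P$ be a uniform sampler. Since the uniform distribution is stationary, the columns of $P$ sum to one, as do its rows. Therefore
$$\sum_{N'\ne N}P(N,N')=\sum_{N'\ne N}P(N',N)\le\sum_{N'}Q(N',N)\le\varepsilon.$$

We finish with the standard bottleneck argument [9]. A chain started at $N$ is at $N$ after $t$ steps with probability at least $1-t\varepsilon$. The uniform probability of $N$ is at most $1/2$. So the mixing time is at least $1/(4\varepsilon)$. ∎

The low acceptance rate is not caused by invalid proposals. The block $B_h$ has $2^h$ edges from a tree node to a reticulation. Moving the tail of one of them to another one, in a different copy of $B_2$, is always valid. For fixed $n$ and $h\ge3$, these moves make up a constant fraction of all proposals, and an uncorrected uniform chain on fully labelled networks accepts them all.

### 4.3 The Smallest Possible Acceptance Rate

To show that the factor $\log^3k$ is of the right order, we need a fact about 2-groups.

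**Lemma 8.** *Let a finite 2-group $G$ act transitively on a set of size $2^b$. If a subgroup $K$ has an orbit of size at most $2^t$, then $K$ has at least $b-t+1$ orbits.*

*Proof.* Let $x$ lie in the small orbit. As $G$ is a 2-group, there is a chain $G_0<G_1<\dots<G_b=G$, where $G_0$ is the stabilizer of $x$ and each index is two.

The set $X_i=G_ix$ has size $2^i$. Its translates are equal or disjoint, and its setwise stabilizer is $G_i$. Hence
$$|KX_i|=2^i\,[K:K\cap G_i].$$
The index on the right does not increase with $i$, so $|KX_{i+1}|\le2|KX_i|$.

The sets $KX_0\subseteq\dots\subseteq KX_b$ are unions of $K$-orbits, and their sizes grow from at most $2^t$ to $2^b$. So at least $b-t$ of the inclusions are strict, and each strict inclusion adds an orbit. ∎

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that every network $N$ with a sufficiently large number $m$ of edges satisfies*
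$$\alpha(N)\ge\kappa\,\frac{\log^3m}{m^2}.$$

*Proof.* By Lemma 4, we have $\alpha(N)\ge\omega(N)/(2m^2)$. So it suffices to show that $\omega(N)=\Omega(\log^3m)$. Let $G=\mathrm{Aut}(N)$, and let $2^H$ be the size of a largest orbit of edges.

*Case 1: $2^H\le\sqrt m$.* Let $v$ be a tree node whose parent $p$ is not the root. At most one child of $v$ is also a child of $p$. Name the children $c$ and $w$ so that $(p,c)$ is not an edge. Then moving the tail of $(v,w)$ to the root edge is valid.

This gives at least $n+k-2\ge m/3-2$ valid moves. The root edge is fixed by $G$, so each of these moves has an orbit of size at most $\sqrt m$. Thus $\omega(N)=\Omega(\sqrt m)$.

*Case 2: $H>\frac12\log m$.* Call a tree node *splitting* if an automorphism exchanges its out-edges. Suppose that a directed path starts with an edge $f$, ends with an edge $e$, and has $i$ splitting nodes in its interior. Fix the edges of the path one at a time. Each step has index at most two at a splitting node, and index one at any other node. So the orbit of $e$ under the stabilizer $G_f$ has size at most $2^i$. In particular, $|Ge|\le2^i|Gf|$.

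Take a path from the root edge to an edge whose orbit has size $2^H$. By the above, it has at least $H$ splitting nodes in its interior. Put $t=\lfloor H/4\rfloor$, and let $e_1,\dots,e_t$ be the edges of the path that leave the last $t$ of these nodes, in order. Their orbits $O_1,\dots,O_t$ are distinct, because their tails have different depths. Each of these orbits has size at least $2^{H-t}$.

For $i<j$, the orbit of $e_j$ under $G_{e_i}$ has size at most $2^t$. By Lemma 8, the group $G_{e_i}$ has at least $H-2t+1\ge H/2$ orbits on $O_j$. Equivalently, $G$ has at least $H/2$ orbits on $O_j\times O_i$.

If $j\ge i+2$, then every pair $(e,f)\in O_j\times O_i$ defines a valid tail move. To see this, write $e=(v,w)$, and let $(p,c)$ be the healed edge. The head of $f$ has smaller depth than $v$. So $f$ is not incident with $v$, and reattaching creates neither a cycle nor a parallel pair. Moreover, $(p,c)$ is not already an edge. If it were, then an automorphism exchanging the out-edges of $v$ would map it to $(p,w)$, and $p$ would have three children.

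We obtain
$$\omega(N)\ge\binom{t-1}{2}\frac H2=\Omega(\log^3m). \qquad ∎$$

Theorems 4 and 5 together determine the order of the worst acceptance rate.

**Corollary 1.** *For fixed $n\ge1$ and $k=2^h-1$ tending to infinity,*
$$\min_{N\in\mathcal N(n,k)}\alpha(N)=\Theta\!\left(\frac{\log^3k}{k^2}\right).$$

## 5 Discussion

We have determined the worst case of the bias described in [7]. For $n\ge2$, an uncorrected sampler can give one network in $\mathcal N(n,k)$ a probability that is $2^{k-\gamma(k)}$ times smaller than that of an asymmetric network, and no larger factor is possible. Restricting to tree-based networks reduces this factor, but it remains exponential in $k$. For networks that are close to orchard, Theorem 3 bounds the factor independently of the size of the network.

### 5.1 Consequences for Sampling

Theorem 4 uses only the proposals and the stationary distribution. Hence its bound cannot be avoided by computing automorphism groups faster, or by replacing the correction with another exact acceptance rule. The proof also applies to tail moves alone, head moves alone, or any fixed mixture of the two, because each proposal then has probability at most $1/m^2$. For fixed $n$, any guarantee on the burn-in that holds for all $k$ and all starting networks must therefore be nearly quadratic in $k$, or larger.

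### 5.2 Conclusions and Open Questions

Our lower bound on the mixing time concerns the uniform target, the worst starting network, and a fixed number $k=2^h-1$ of reticulations. It does not cover chains that also add and remove reticulations, or proposals that are adapted to the symmetries of the current network. Theorem 5 shows that the bound on the acceptance rate is sharp, but it gives no upper bound on the mixing time.

The networks $N_{n,h}$ are not tree-based. It would be interesting to know whether tree-based networks can have equally few neighbours. Another question is the maximum number of automorphisms of a semi-directed network, where an automorphism need not preserve the position of the root.
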